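# Severe Flow Restriction Around an Epidemic Hot Spot: Wave Cascades and Their Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the networked SEIR model of Butler et al., travel drives the susceptible proportions to consensus, and a feedback law restricts travel while infection is present. We ask whether the approach to consensus can restart the epidemic, and how often. We treat the continuous-time model with connected symmetric flows and one hot spot, where the outbreak begins. The other sub-populations are all subcritical or share one reproduction number above one, and the first wave is assumed to leave the mean susceptible proportion above the hot spot's threshold. As the feedback gain tends to infinity, the closed loop converges to an explicit sequence of separate waves. If the hot spot holds at most half of the population, the sequence is infinite and the network's attack rate tends to $1-1/R_1$, where $R_1$ is the hot spot's reproduction number. If it holds less than a third, the limiting wave sizes obey a power law whose exponent we compute from the travel network alone. A full classification for population-proportional flows shows that neither threshold can be raised.

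## I. Introduction

Travel carries infection between cities, but it also carries susceptible people into cities whose outbreaks have ended. Butler et al. [1] capture both effects in a susceptible-exposed-infected-removed (SEIR) model with population flows. They describe a healthy state in which all sub-populations have the same susceptible proportion, and they propose a controller that reduces all flows as prevalence rises. Their simulations use the same spread parameters everywhere, and the passage to consensus after the epidemic is uneventful. If one city transmits more readily than the others, however, consensus can push it back above its epidemic threshold. We determine what follows when the restriction is severe.

Previous work has extended this model to waning immunity [2], found that mobility restrictions between high- and low-risk communities can enlarge an epidemic [3], and compared travel bans with other measures [4]. Slower movement is known to raise the reproduction number of heterogeneous patch and diffusion models [5], [6], and in the slow limit the worst location sets the threshold [6]. This suggests a lower bound on the attack rate, but gives neither its value nor the course of the epidemic. Power-law decay of prevalence in time has been reported on large inhomogeneous lattices [7]. The law proved here concerns successive waves on a fixed finite network.

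The closest analysis is that of Jardón-Kojakhmetov et al. [8]. They obtain recurrent waves in a single population with slow births or waning immunity by alternating a final-size map with an entry–exit map [9]. We borrow that alternation. In [8] the supply of susceptibles is unlimited. Here every wave drains the reservoir that feeds the next one, and this produces the thresholds and exponents below. Our convergence proof uses a logarithmic rescaling familiar from adaptive dynamics [10].

### A. Contributions

Let $w$ be the hot spot's share of the population. Under the assumptions of Section II, we prove the following.

1. As its gain tends to infinity, the controller of [1] produces waves whose sizes converge to explicit numbers $J_k$. A constant restriction tending to zero gives the same numbers (Theorem 3).
2. If $w\le 1/2$, there are infinitely many limiting waves, and the attack rate tends to exactly $1-1/R_1$ (Theorems 1 and 3).
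3. If $w<1/3$, then on every connected symmetric network
$$J_k\sim C\,k^{-(\gamma_1+\mu)/(\gamma_1-2\mu)}.$$
Here $\gamma_1$ is the hot spot's travel rate and $\mu$ is the smallest eigenvalue of the travel Laplacian grounded at the hot spot (Theorem 1).
4. If the hot spot's flows are proportional to the other populations, the decay is stretched exponential at $w=1/3$, geometric for $1/3<w<1/2$, and faster than geometric at $w=1/2$. For $w>1/2$ the sequence is finite (Theorem 2).

Section II gives the model, Section III analyzes the limiting waves, and Section IV proves convergence of the controlled system. Sections V and VI contain examples and conclusions.

### B. Notation

We write $\mathbf 1$ for the all-ones vector and $\chi=(1,0,\dots,0)^\top$. Products of vectors are entrywise. For population sizes $N_i$, let $N=\sum_iN_i$, $w_i=N_i/N$, $w=w_1$, and $\langle q\rangle=\sum_iw_iq_i$. Positive constants $c,C$ may change from line to line and do not depend on the wave index $k$ or the small parameter $\varepsilon$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $c\le f/g\le C$.

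## II. SEIR Model with a Hot Spot

Consider $n\ge2$ sub-populations with nominal flow $F_{ij}\geq 0$ from $j$ to $i$, where $F_{ii}=0$. Set
$$(Aq)_i=\frac1{N_i}\sum_jF_{ij}(q_j-q_i),\qquad \gamma_i=-A_{ii}.$$
In [1], infected people leave $i$ at rate $p_i^x=\pi_i\gamma_i$. Everyone else leaves at rate $g_i\gamma_i$, where $g_i=(1-\pi_ix_i)/(1-x_i)$ keeps the total flow fixed. With all flows multiplied by $\theta\in[0,1]$, the continuous-time model of [1] is
$$
\begin{aligned}
\dot s&=-\beta sx+\theta A(gs), &\qquad \dot e&=\beta sx-\sigma e+\theta A(ge),\\
\dot x&=\sigma e-\delta x+\theta A(\pi x), & \dot r&=\delta x+\theta A(gr).
\end{aligned}\tag{1}
$$
The vectors $s,e,x,r$ hold the susceptible, exposed, infected and recovered proportions, and sum to $\mathbf 1$. We write $y=e+x$, $\rho_i=\delta_i/\beta_i$, and $\rho=\rho_1=1/R_1$.

**Assumption 1.** The matrix $F$ is constant and symmetric, and its graph is connected. The parameters $\beta_i,\sigma_i,\delta_i>0$ and $\pi_i\in[0,1]$ are constant.

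**Assumption 2.** Initially $s_1,x_1>0$, $r_1=0$, and $s_i=1$ for $i\ge2$. Either $\rho_i>1$ for all $i\ge2$, or $\rho_2=\dots=\rho_n<1$.

Let $h_i(s_i)=s_i-\rho_i\log s_i$. This function decreases on $(0,\rho_i]$ and increases afterwards. Without travel, $h_i(s_i)+y_i$ is conserved [11]. Define $a\in(0,\rho)$ and $b\in(0,\rho_i)$ by
$$h_1(a)=h_1(s_1(0))+y_1(0),\qquad h_i(b)=1\quad(i\ge2).$$
By Assumption 2, $b$ does not depend on $i$, and $b=1$ in the subcritical case. The first wave will leave the profile $s^0=(a,b,\dots,b)^\top$.

**Assumption 3.** $\langle s^0\rangle>\rho$.

These assumptions hold throughout. They imply $a<\rho<b<\rho_i$ for $i\ge2$.

**Remark 1.** Assumption 3 says that consensus would return the hot spot to a supercritical state. It holds, for example, if the other sub-populations are subcritical and $R_1\ge1/(1-w)$.

## III. Cascade Analysis

Here we define and analyze a sequence of waves. Section IV proves that it is the limit of (1).

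For $s_i>0$, let $\lambda_i(s_i)$ be the larger root of
$$(\lambda+\sigma_i)(\lambda+\delta_i)=\sigma_i\beta_is_i.$$
This is the local growth rate of a small infection. It is smooth, has positive derivative, and has the sign of $s_i-\rho_i$. Put $\Lambda(s)=\max_i\lambda_i(s_i)$. For $s_1>\rho$, let $\phi(s_1)<\rho$ be the other point at which $h_1$ takes the value $h_1(s_1)$. The variable $\xi$ below measures accumulated travel since the last wave.

**Definition 1.** The *cascade* starts from $s^0$. Given $s^k$, set
$$G_k(\xi)=-\int_0^\xi\Lambda(e^{\xi' A}s^k)\,d\xi'.$$
If $G_k$ has no positive zero, the cascade stops. Otherwise, let $T_k$ be its first positive zero, and obtain $s^{k+1}$ by applying $\phi$ to the first entry of $e^{T_kA}s^k$. The *size* of this wave is $J_{k+1}=\langle s^k\rangle-\langle s^{k+1}\rangle$.

We track the quantities
$$M_k=\langle s^k\rangle-\rho,\qquad d_k(\xi)=(e^{\xi A}s^k)_1-\rho,\qquad u_k=-d_k(0),\qquad v_{k+1}=d_k(T_k).$$
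Thus wave $k\geq1$ takes the hot spot from $\rho+v_k$ to $\rho-u_k$, and
$$J_k=M_{k-1}-M_k=w(u_k+v_k).\tag{2}$$

The matrix $A$ is self-adjoint for the inner product $\langle pq\rangle$. It is negative semidefinite, with kernel spanned by $\mathbf 1$. Expanding $\chi$ in its eigenspaces and omitting zero components gives
$$\chi=w\mathbf 1+\sum_{l=1}^Lf_l\psi_l,\qquad A\psi_l=-\kappa_l\psi_l,\qquad 0<\kappa_1<\dots<\kappa_L.$$
The first entry of each component is its squared norm divided by $w$. We may therefore take $(\psi_l)_1=1$ and $f_l>0$, and then
$$\sum_lf_l=1-w,\qquad\sum_lf_l\kappa_l=\gamma_1.\tag{3}$$

**Lemma 1.** *The cascade is well defined, with $0<s^k\le b\mathbf 1$ and $u_k>0$. There are $q_l^k>0$ such that $s^k=\langle s^k\rangle\mathbf 1-\sum_lq_l^k\psi_l$, so that*
$$d_k(\xi)=M_k-Q_k(\xi),\qquad Q_k(\xi)=\sum_lq_l^ke^{-\kappa_l\xi}.$$
*The cascade continues past $s^k$ if and only if $M_k>0$. In that case $0$ and $T_k$ are simple zeros of $G_k$, $0<u_{k+1}<v_{k+1}<M_k$, and*
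$$q_l^{k+1}=e^{-\kappa_lT_k}q_l^k+f_l(u_{k+1}+v_{k+1}).\tag{4}$$

*Proof.* Since $s^0=b\mathbf 1-(b-a)\chi$, we have $q_l^0=(b-a)f_l>0$. Suppose $s^k$ has the stated properties.

The matrix $e^{\xi A}$ is stochastic, so $0<e^{\xi A}s^k\le b\mathbf 1$. The growth rates for $i\ge2$ are thus at most $\lambda_i(b)<0$, and $\Lambda(e^{\xi A}s^k)$ has the sign of $d_k(\xi)$. The function $d_k$ increases strictly from $-u_k$ toward $M_k$.

If $M_k\le0$, then $G_k$ is increasing and the cascade stops. If $M_k>0$, then $G_k$ first increases and then decreases to $-\infty$. Its only positive zero is simple and satisfies $0<d_k(T_k)<M_k$.

For $0<v<\rho$,
$$h_1(\rho-v)-h_1(\rho+v)=\rho\log\frac{\rho+v}{\rho-v}-2v>0.$$
Together with $u_{k+1}<\rho$, this gives $u_{k+1}<v_{k+1}$. Finally, the wave subtracts $(u_{k+1}+v_{k+1})\chi$ from the profile, which gives (4) and completes the induction. ∎

Small waves can be described by linearizing $\lambda_1$. When $M_k>0$, let $\tilde T_k$ be the positive root of $\int_0^Td_k\,d\xi=0$, and define
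$$\tilde v_k=d_k(\tilde T_k),\qquad z_k=\frac{M_k}{u_k},\qquad \Delta_k=\frac{M_k}{\tilde v_k}-\frac{M_k}{u_k}.$$
Since $d_k$ is concave, $0=\int_0^{\tilde T_k}d_k\ge\tilde T_k(\tilde v_k-u_k)/2$. Hence $0<\tilde v_k\le u_k$.

**Lemma 2.** *Suppose the cascade is infinite. Then $M_k\to0$, $u_k\to0$, $s^k\to\rho\mathbf 1$, and*
$$z_{k+1}=z_k+\Delta_k(1+O(u_k))-2w+O(M_k+u_k),\tag{5}$$
$$\frac{M_{k-1}}{M_k}=1+\frac{2w}{z_k}(1+O(u_k)),\qquad \frac{J_{k+1}}{J_k}\sim\frac{z_k}{z_k+\Delta_k}.\tag{6}$$
*If $z_k\to\infty$, then also $T_k\asymp1/z_k$ and*
$$\Delta_k=\frac{2\,Q_k(0)Q_k''(0)}{3\,Q_k'(0)^2}+O(1/z_k)=O(1).\tag{7}$$

*Proof.* By (2), $\sum_k(u_k+v_k)<\infty$, so $u_k,v_k\to0$. Taylor expansion of $h_1$ at $\rho$ gives $u_k=v_k(1+O(v_k))$. For large $k$, the maximum defining $\Lambda$ is attained at $i=1$ throughout $[0,T_k]$. On that interval,
$$\Lambda(e^{\xi A}s^k)=\lambda_1'(\rho)\,d_k(\xi)\,\bigl(1+O(u_k+v_{k+1})\bigr).$$

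Let $\xi_0$ be the zero of $d_k$, and let $\Phi(\xi)=\int_{\xi_0}^\xi d_k$. Splitting the integrals that define $T_k$ and $\tilde T_k$ at $\xi_0$ gives
$$\Phi(T_k)=\Phi(\tilde T_k)\bigl(1+O(u_k+v_{k+1})\bigr).$$
For $\xi>\xi_0$, the derivative of $d_k^2/2$ with respect to $\Phi$ is $d_k'$, which is positive and decreasing. So $d_k^2$ is an increasing concave function of $\Phi$ that vanishes at zero. Consequently, $v_{k+1}^2/\tilde v_k^2$ lies between $1$ and $\Phi(T_k)/\Phi(\tilde T_k)$. It follows that $v_{k+1}\le2u_k$ for large $k$, and that
$$u_{k+1}=\tilde v_k(1+O(u_k))=\frac{z_k}{z_k+\Delta_k}\,u_k\,(1+O(u_k)).\tag{8}$$
By (2), $z_{k+1}=M_k/u_{k+1}-w(1+v_{k+1}/u_{k+1})$ and $J_k=2wu_k(1+O(u_k))$. With (8), these give (5) and (6).

Now suppose $z_k\to\infty$. We have $\kappa_1\le-Q_k'/Q_k\le\kappa_L$. At $0$, $T_k$ and $\tilde T_k$, the function $Q_k$ takes the values $M_k+u_k$, $M_k-v_{k+1}$ and $M_k-\tilde v_k$. Hence $T_k\asymp\tilde T_k\asymp1/z_k$. Expanding $\int_0^{\tilde T_k}d_k=0$ and $d_k(\tilde T_k)$ gives
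$$
\begin{aligned}
u_k&=\tfrac12|Q_k'(0)|\tilde T_k-\tfrac16Q_k''(0)\tilde T_k^2+O(M_k\tilde T_k^3),\\
\tilde v_k&=\tfrac12|Q_k'(0)|\tilde T_k-\tfrac13Q_k''(0)\tilde T_k^2+O(M_k\tilde T_k^3).
\end{aligned}
$$
Substitution into $\Delta_k=M_k(u_k-\tilde v_k)/(u_k\tilde v_k)$ proves (7).

If the decreasing sequence $M_k$ had a positive limit, then $z_k\to\infty$. By (5) and (7), $z_k\le Ck$, so $u_k\ge c/k$. This contradicts summability. Thus $M_k\to0$, and $\sum_lq_l^k=M_k+u_k\to0$ gives $s^k\to\rho\mathbf 1$. ∎

By (5), the behavior of the cascade depends on how $\Delta_k$ compares with $2w$. The next lemma bounds $\Delta_k$ independently of the network. Define $D(z)$ for $z>0$ through a parameter $X>0$:
$$\frac1z=\frac{X}{1-e^{-X}}-1,\qquad\frac1{z+D(z)}=1-\frac{X}{e^X-1}.\tag{9}$$

**Lemma 3.** *The function $D$ decreases continuously and strictly from $1$ to $2/3$, and $z+D(z)$ is increasing. As $z\to\infty$, $D(z)-2/3\sim4/(135z^2)$. Whenever $M_k>0$,*
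$$\Delta_k\ge D(z_k),$$
*with equality if $L=1$.*

*Proof.* Both right-hand sides in (9) increase with $X$, and the first ranges over $(0,\infty)$. So $z$ decreases with $X$, and $z+D(z)$ increases with $z$. Solving (9) gives
$$D=\frac{2X\sinh X-4(\cosh X-1)}{2X\sinh X-2(\cosh X-1)-X^2}
=\frac{\sum_{j\ge2}(2j-2)X^{2j}/(2j)!}{\sum_{j\ge2}(2j-1)X^{2j}/(2j)!}.$$
This is a weighted mean of the increasing sequence $(2j-2)/(2j-1)$. Its derivative in $\log X$ is the covariance of that sequence with $2j$, which is positive; this is the monotonicity rule of [12]. As $X\to\infty$, $D\to1$. As $X\to0$, $D=2/3+X^2/135+O(X^4)$ and $z\sim2/X$.

For the inequality, take the $X$ corresponding to $z_k$ and set $Q^*(\xi)=Q_k(0)e^{-X\xi/\tilde T_k}$. Both $Q_k$ and $Q^*$ have mean $M_k$ on $[0,\tilde T_k]$. A positive sum of exponentials is log-convex, so $\log(Q_k/Q^*)$ is convex, and it vanishes at $0$. If it were negative at $\tilde T_k$, it would be negative on all of $(0,\tilde T_k]$, contradicting equality of the means. Therefore
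$$\tilde v_k\le M_k-Q^*(\tilde T_k)=\frac{M_k}{z_k+D(z_k)}.$$
If $L=1$, then $Q_k=Q^*$. ∎

Let $B$ be the matrix $-A$ with its first row and column deleted, and let $\mu$ be its smallest eigenvalue. Connectivity and the Rayleigh quotient of $\mathbf 1$ give
$$0<\mu\le\frac{w\gamma_1}{1-w}.$$
In particular, $\gamma_1>2\mu$ when $w<1/3$.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(i) If $w\le1/2$, the cascade is infinite and $s^k\to\rho\mathbf 1$.*

*(ii) If $w<1/3$, there is $C_*>0$ such that*
$$J_k\sim C_*\,k^{-(\gamma_1+\mu)/(\gamma_1-2\mu)}.$$

*Proof.* If $w\le1/2$ and $M_k>0$, then Lemma 1 and (2) give $M_{k+1}>(1-2w)M_k\ge0$. Since $M_0>0$, part (i) follows from Lemmas 1 and 2. Part (ii) takes four steps.

*1) A linear recursion for $q^k$.* By (5) and Lemma 3, $z_{k+1}-z_k\ge1/3-w>0$ for large $k$. Thus (7) applies, and (5)–(7) give
$$z_k\asymp k,\qquad T_k\asymp1/k,\qquad M_k=O(k^{-c}).$$
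By (8), $u_{k+1}-u_k=O(u_k/z_k)=O(M_kT_k^2)$. Also $u_k+v_{k+1}=Q_k(0)-Q_k(T_k)$. Hence
$$u_{k+1}+v_{k+1}=T_k\sum_l\kappa_lq_l^k+O(M_kT_k^2),$$
and (4) becomes
$$q^{k+1}=(I+T_kK)q^k+O(T_k^2\|q^k\|),\qquad (Kq)_l=f_l\sum_m\kappa_mq_m-\kappa_lq_l.\tag{10}$$

*2) The leading eigenvalue of $K$.* Consider the rational function
$$\mathcal R(\zeta)=\bigl((-A-\zeta I)^{-1}\bigr)_{11}=-\frac w\zeta+\sum_l\frac{f_l}{\kappa_l-\zeta}.$$
It increases from $-\infty$ to $+\infty$ on $(0,\kappa_1)$, so it has a zero there. Let $\mu_j$ be the distinct eigenvalues of $B$, and let $\mathbf 1_j$ be the projections of $\mathbf 1$ onto their eigenspaces, in the inner product with weights $w_2,\dots,w_n$. Since $(A_{i1})_{i\ge2}=B\mathbf 1$ and $wA_{1i}=w_iA_{i1}$, the Schur complement formula gives
$$\frac1{\mathcal R(\zeta)}=\gamma_1-\zeta-\frac1w\sum_j\frac{\mu_j^2\|\mathbf 1_j\|^2}{\mu_j-\zeta}.$$
The zeros of $\mathcal R$ are therefore the $\mu_j$ with $\mathbf 1_j\ne0$. These include $\mu$, which has a nonnegative eigenvector by the Perron–Frobenius theorem. Thus $\mathcal R(\mu)=0$ and $\mu<\kappa_1$.

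Set $q_l^*=f_l/(\kappa_l-\mu)>0$. From $\mathcal R(\mu)=0$ and (3),
$$\sum_lq_l^*=\frac w\mu,\qquad\sum_l\kappa_lq_l^*=1,\qquad\sum_l\kappa_l^2q_l^*=\gamma_1+\mu.\tag{11}$$
Hence $Kq^*=-\mu q^*$. The off-diagonal entries of $K$ are positive, so $-\mu$ is its largest eigenvalue and is simple.

*3) Convergence of the direction of $q^k$.* The matrix $K$ is self-adjoint for the inner product $\sum_l(\kappa_l/f_l)p_lq_l$. In that inner product, write $q^k=m_k(q^*+\tilde q^k)$ with $\tilde q^k$ orthogonal to $q^*$. Positivity of $q^k$ and $q^*$ gives $m_k\asymp\|q^k\|$. By (10), for large $k$,
$$m_{k+1}=m_k\bigl(1-\mu T_k+O(T_k^2)\bigr),\qquad\|\tilde q^{k+1}\|\le(1-cT_k)\|\tilde q^k\|+CT_k^2.$$
Since $T_k\asymp1/k$, we obtain $\|\tilde q^k\|=O(k^{-c})$ for some $c\in(0,1)$.

*4) The exponent.* By (7), (11) and step 3,
$$\Delta_k=\frac{2w(\gamma_1+\mu)}{3\mu}+O(k^{-c}).$$
Put $\nu=3\mu/(\gamma_1-2\mu)$. Summing (5) gives $z_k=2wk/\nu+O(k^{1-c})$. Then (6) gives
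$$M_{k-1}/M_k=1+\nu/k+O(k^{-1-c}).$$
Hence $k^\nu M_k$ has a finite positive limit, and $J_k\sim\nu M_k/k$. Finally, $1+\nu=(\gamma_1+\mu)/(\gamma_1-2\mu)$. ∎

We call the flows *proportional* if $F_{1j}/N_j$ is the same for all $j\ge2$. This includes every two-city network and the gravity flows $F_{ij}\propto N_iN_j$. On such networks both thresholds in Theorem 1 are sharp.

**Theorem 2.** *Let Assumptions 1–3 hold, with proportional flows.*

*(i) If $w<1/3$, then $J_k\sim C_*k^{-1/(1-3w)}$.*

*(ii) If $w=1/3$, then $\log(1/J_k)\sim(45k^2/4)^{1/3}$.*

*(iii) If $1/3<w<1/2$, then $J_{k+1}/J_k\to z^*/(z^*+2w)$, where $D(z^*)=2w$.*

*(iv) If $w=1/2$, the cascade is infinite and $J_{k+1}/J_k\to0$.*

*(v) If $w>1/2$, the cascade is finite.*

*Proof.* Here $\mathbf 1$ is a positive eigenvector of $B$, so $\mu=F_{1j}/N_j=w\gamma_1/(1-w)$. Theorem 1 gives (i).

Also $A\chi=-(\mu/w)(\chi-w\mathbf 1)$, so $L=1$. By Lemmas 2 and 3, an infinite cascade satisfies
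$$z_{k+1}=\Psi(z_k)+O(M_k+u_k),\qquad\Psi(z)=z+D(z)-2w,\tag{12}$$
where $\Psi$ is increasing and the error tends to zero. If $w>1/2$, then $\Psi(z)<z-(2w-1)$. This would eventually make $z_k$ negative, which proves (v).

Let $1/3\le w\le1/2$, and set $z^*=\infty$ at $w=1/3$ and $z^*=0$ at $w=1/2$. For each $z^+>z^*$ there is $c>0$ with $\Psi(z)\le\max(z,z^+)-c$ for all $z>0$. For each $z^-\in(0,z^*)$ there is $c>0$ with $\Psi(z)\ge\min(z,z^-)+c$. Therefore (12) implies $z_k\to z^*$, and (6) gives (iii) and (iv).

At $w=1/3$, (12) gives $z_k=o(k)$, so $M_k=O(k^{-3})$ by (6). The error in (12) is then $o(z_k^{-2})$, and Lemma 3 yields $z_{k+1}^3-z_k^3\to4/45$. Thus
$$\log(1/M_k)\sim\sum_{j\le k}\frac2{3z_j}\sim(45k^2/4)^{1/3}.$$
Since $J_k\asymp M_k/z_k$, this proves (ii). ∎

## IV. Feedback Control

Let $\bar x=\frac1n\sum_ix_i$. We consider the feedback law of [1] with gain $\eta$, and a constant restriction:
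$$\text{(C1)}\quad\theta=1-\bar x^{1/\eta},\quad\varepsilon=\eta^{-1/2};\qquad\qquad\text{(C2)}\quad\theta\equiv\varepsilon.$$
The initial state is held fixed as $\varepsilon\to0$.

**Proposition 1.** *For either controller and small $\varepsilon$, system (1) has a global nonnegative solution with $s>0$ and $s+e+x+r=\mathbf 1$. It satisfies*
$$1\le g_i\le1+Cx_i,\qquad\theta\ge c\varepsilon^2,\qquad\theta\bar x\le\varepsilon,$$
$$\bar x\asymp\langle y\rangle,\qquad\Bigl|\frac d{dt}\log\bar x\Bigr|\le C,\qquad\int_0^\infty\langle y\rangle\,dt\le C.$$

*Proof.* The vector field is smooth while $\bar x>0$ and all $x_i<1$. It preserves nonnegativity, and positivity of $s$. It preserves the sums because $g(\mathbf 1-x)+\pi x=\mathbf 1$.

Since $\langle Aq\rangle=0$ for every $q$, the ratio $U=\langle e\rangle/\langle x\rangle$ satisfies
$$\dot U\le\max_i\beta_i+U\max_i\delta_i-U^2\min_i\sigma_i.$$
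So $U$ is bounded, which gives $\bar x\asymp\langle y\rangle$ and $|\dot{\bar x}|\le C\bar x$.

Under (C1), $\theta\le\varepsilon^2\log(1/\bar x)$. Hence $\theta\bar x\le\varepsilon$ for both controllers, and
$$\dot x_i\le\sigma_i(1-x_i)-\delta_ix_i+C\varepsilon.$$
It follows that $x_i\le1-c$. This gives global existence and the remaining bounds on $g_i$ and $\theta$. The integral bound follows from $\frac d{dt}\langle r\rangle=\langle\delta x\rangle$ and $\frac d{dt}\langle x+r\rangle=\langle\sigma e\rangle$. ∎

Even severely restricted travel passes infection around the network fast enough for the largest local growth rate to govern total prevalence.

**Lemma 4.** *For every positive vector $s^*$ and every $\zeta>0$ there is $\zeta'>0$ with the following property for small $\varepsilon$. If $\|s-s^*\|\le\zeta'$ and $\theta\le\zeta'$ on $[t_1,t_2]$, where $t_2\ge t_1+1$, then*
$$\Bigl|\log\frac{\bar x(t_2)}{\bar x(t_1)}-\Lambda(s^*)(t_2-t_1)\Bigr|\le\zeta(t_2-t_1)+C\log\frac1\varepsilon.$$

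*Proof.* Write $\lambda_i=\lambda_i(s_i^*)>-\sigma_i$. Set $V_i=\sigma_ie_i+(\lambda_i+\sigma_i)x_i$ and $V=\sum_iV_i\asymp\bar x$. The epidemic terms of (1) contribute $\lambda_iV_i+\sigma_i\beta_i(s_i-s_i^*)x_i$ to $\dot V_i$. The travel terms lie between $-C\theta V_i$ and $C\theta V$. For small $\zeta'$, therefore,
$$\dot V\le(\Lambda(s^*)+\zeta)V,\qquad\dot V_i\ge(\lambda_i-\zeta)V_i.$$
The first inequality gives the upper bound.

For the lower bound, view $(e,x)$ as the solution of a linear system with time-varying coefficients. Its diagonal entries are at least $-C$ and its off-diagonal entries are nonnegative. The entries are at least $c\varepsilon^2$ on the arcs $e_i\leftrightarrow x_i$, and on the arcs $e_j\to e_i$ with $F_{ij}>0$. These arcs form a strongly connected graph on $2n$ vertices. Hence $V_i(t_1+1)\ge c\varepsilon^{4n}V(t_1)$ for every $i$. Now apply the second inequality with an $i$ that maximizes $\lambda_i$. ∎

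Introduce the slow time $\tau=\varepsilon t$ and the depth $\ell_\varepsilon=\varepsilon\log(1/\bar x)\geq0$. Put $\omega(\ell)=\ell$ under (C1) and $\omega(\ell)=1$ under (C2). By Proposition 1, $\ell_\varepsilon$ is uniformly Lipschitz in $\tau$, and $\theta=\varepsilon\omega(\ell_\varepsilon)+O(\varepsilon^2)$ on bounded $\tau$-intervals.

We define a limiting path $(\hat s,\hat\ell)$, beginning at $\tau_0=0$. At time $\tau_k$, start from $(s^k,0)$ and solve
$$\frac{d\hat s}{d\tau}=\omega(\hat\ell)A\hat s,\qquad\frac{d\hat\ell}{d\tau}=-\Lambda(\hat s)\tag{13}$$
until $\hat\ell$ returns to zero, at time $\tau_{k+1}$. In terms of $\xi=\int_{\tau_k}^\tau\omega(\hat\ell)$, the solution is
$$\hat s=e^{\xi A}s^k,\qquad\int_0^{\hat\ell}\omega(\ell)\,d\ell=G_k(\xi).$$
So the return occurs at $\xi=T_k$ for both controllers. The elapsed slow time is $T_k$ under (C2). Under (C1) it is $\int_0^{T_k}(2G_k)^{-1/2}d\xi$, which is finite because the zeros of $G_k$ are simple. If the cascade stops at $s^k$, then $\hat\ell$ keeps increasing, $\tau_{k+1}=\infty$, and $\hat s\to\langle s^k\rangle\mathbf 1$.

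The mean $\langle s\rangle$ is nonincreasing along (1). Write $\alpha_\varepsilon$ for its limit as $t\to\infty$, so that the attack rate is $1-\alpha_\varepsilon$.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $\varepsilon\to0$ under (C1) or (C2).*

*(i) In slow time, $(s,\ell_\varepsilon)\to(\hat s,\hat\ell)$ locally uniformly on each $(\tau_k,\tau_{k+1})$. In particular, prevalence there is $e^{-(\hat\ell+o(1))/\varepsilon}$ with $\hat\ell>0$.*

*(ii) Fix a wave $k\ge1$ of the cascade and $\tau_{k-1}<\tau'<\tau_k<\tau''<\tau_{k+1}$. The fraction of the total population newly infected during $[\tau',\tau'']$ tends to $J_k$. The maximum of $y_1$ on this interval tends to $h_1(\rho+v_k)-h_1(\rho)>0$.*

*(iii) $\alpha_\varepsilon\to\alpha_0:=\inf_k\langle s^k\rangle$. If $w\le1/2$, the attack rate therefore tends to $1-1/R_1$.*

*Proof.* We extract a limit, identify it, and then control the infinite time horizon.

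*1) Compactness.* Work on a bounded $\tau$-interval, and write $s_\varepsilon$ for the solution. By (1), each entry of $s_\varepsilon$ is a uniformly Lipschitz function minus a bounded nondecreasing function, the cumulative incidence.

Let $H_{i,\varepsilon}=h_i(s_{i,\varepsilon})+y_{i,\varepsilon}$. Only travel contributes to its derivative. Since $(A(gs))_i\ge-Cs_i$, we have $dH_{i,\varepsilon}/d\tau\le C$. Hence $s_{i,\varepsilon}\ge c$, and then $|dH_{i,\varepsilon}/d\tau|\le C$.

By the Arzelà–Ascoli and Helly theorems, every sequence $\varepsilon\to0$ has a subsequence along which $\ell_\varepsilon\to\ell\ge0$ and $H_{i,\varepsilon}\to H_i$ uniformly, and $s_\varepsilon\to s$ pointwise. The function $s$ has one-sided limits, and three properties hold.

(a) *$h_i(s_i(\tau\pm))=H_i(\tau)$.* Indeed, $\int\langle y_\varepsilon\rangle d\tau\le C\varepsilon$ gives $h_i(s_i)=H_i$ almost everywhere, and $H_i$ is continuous.

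(b) *Where $\ell>0$, we have $ds/d\tau=\omega(\ell)As$, and convergence is locally uniform.* On compact subsets of this region, $x_\varepsilon$ is exponentially small in $1/\varepsilon$. We can therefore pass to the limit in the integrated equation for $s_\varepsilon$.

(c) *The right derivative of $\ell$ at $\tau$ is $-\Lambda(s(\tau+))$.* Given $\zeta$, take $\zeta'$ from Lemma 4 with $s^*=s(\tau+)$. Let $\tau<\tau'<\tau''$, with $\tau''$ close to $\tau$. Convergence at $\tau'$ and $\tau''$ and monotonicity of cumulative incidence give $\|s_\varepsilon-s^*\|\le\zeta'$ on $[\tau',\tau'']$ for small $\varepsilon$. Multiplying the estimate of Lemma 4 by $\varepsilon$ and passing to the limit gives
$$|\ell(\tau'')-\ell(\tau')+\Lambda(s^*)(\tau''-\tau')|\le\zeta(\tau''-\tau').$$
Letting $\tau'\downarrow\tau$ proves (c), since $\zeta$ is arbitrary.

*2) Identification.* If $\ell(\tau)=0$, then (c) and $\ell\ge0$ force $s_i(\tau+)\le\rho_i$ for all $i$. Since $h_i$ is injective on $(0,\rho_i]$, property (a) determines $s(\tau+)$. At $\tau=0$ this gives $s(0+)=s^0$.

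Suppose $\ell(\tau_k)=0$ and $s(\tau_k+)=s^k$. As $\Lambda(s^k)<0$, the depth becomes positive immediately. By (b) and (c), $(s,\ell)$ solves (13) until the depth next vanishes. That system is locally Lipschitz, so $(s,\ell)=(\hat s,\hat\ell)$ on $(\tau_k,\tau_{k+1})$. Just before a finite $\tau_{k+1}$, only the hot spot is supercritical, so (a) gives $s(\tau_{k+1}+)=s^{k+1}$.

The limit on these intervals does not depend on the subsequence. This proves (i) and the first claim of (ii). For the second claim, note that $y_{1,\varepsilon}\to0$ away from $\tau_k$. Near $\tau_k$ we have $y_{1,\varepsilon}\le H_{1,\varepsilon}-h_1(\rho)$, with equality when $s_{1,\varepsilon}$ crosses $\rho$. By (a), $H_1(\tau_k)=h_1(\rho+v_k)$.

*3) Final size.* We have $0<\alpha_0\le\rho$, by Lemma 1 if the cascade stops and by Lemma 2 otherwise. In either case $\hat s$ comes arbitrarily close to $\alpha_0\mathbf 1$. Along (1), consider
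$$W=\sum_iw_i\Bigl(y_i+s_i-\alpha_0-\alpha_0\log\frac{s_i}{\alpha_0}\Bigr)\ge0.$$
The epidemic terms contribute $\sum_iw_i\beta_i(\alpha_0-\rho_i)x_i\le0$ to $\dot W$. Travel contributes
$$-\frac{\alpha_0\theta}{N}\sum_{i<j}F_{ij}\Bigl(\frac{g_js_j}{s_i}+\frac{g_is_i}{s_j}-g_i-g_j\Bigr)
\le\frac{\alpha_0\theta}N\sum_{i<j}F_{ij}\bigl(\sqrt{g_i}-\sqrt{g_j}\bigr)^2.$$
By Proposition 1, this is at most $C\theta\bar x^2\le C\varepsilon\bar x$. Hence $W$ increases by at most $C\varepsilon$ over any time interval, however long.

Given $\zeta>0$, part (i) supplies a fixed slow time at which $W\le\zeta$ for all small $\varepsilon$. Thereafter $W\le\zeta+C\varepsilon$. By Jensen's inequality,
$$\alpha_\varepsilon-\alpha_0-\alpha_0\log(\alpha_\varepsilon/\alpha_0)\le\zeta+C\varepsilon.$$
Thus $\alpha_\varepsilon\to\alpha_0$. The last claim follows from Theorem 1(i). ∎

**Remark 2.** The cascade does not involve $p_i^x$ or the choice between (C1) and (C2). Barring infected people from travel changes none of the limiting wave sizes, since exposed people still travel. Using feedback changes the timing of the waves but not their limiting sizes.

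## V. Examples

The values here come from evaluating the formulas above, not from simulation.

First take the airport network of [1]. Atlanta, Los Angeles, Chicago and Dallas have populations $(0.5,4,2.7,1.3)\times10^6$, and
$$F\propto\begin{bmatrix}0&15&23&19\\15&0&22&21\\23&22&0&23\\19&21&23&0\end{bmatrix}.$$
Keep $(\beta,\delta,\sigma)=(0.5,0.34,0.19)$, except that Atlanta has $\beta_1=1.02$, so $R_1=3$. Start the outbreak there with $e_1(0)=x_1(0)=0.005$, and take any $p_i^x\in[0,\gamma_i]$.

Then $w=1/17$, $a\approx0.059$, $b\approx0.437$, and $\langle s^0\rangle\approx0.415>1/3$. In the high-gain limit the first wave infects about $58.5\%$ of the population. Infinitely many further waves, all in Atlanta, raise the total to exactly two thirds. Here $\gamma_1/\mu\approx17.3$, so the power-law exponent is about $1.20$. With the homogeneous parameters of [1], we would have $b<\rho$ and Assumption 3 would fail.

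Next take two cities satisfying Assumptions 1–3. If the hot spot holds a quarter of the population, then $J_k\sim C_*k^{-4}$. If it holds $40\%$, each late wave is about $0.22$ times the size of the previous one. If it holds $60\%$, the cascade stops. These conclusions do not otherwise depend on the spread parameters.

## VI. Conclusion

For symmetric flow networks with one hot spot satisfying Assumptions 1–3, we have identified the limit of the flow controller of [1] as its gain grows. Consensus refills the hot spot and restarts the epidemic, without births or loss of immunity. A hot spot holding at most half of the population produces infinitely many limiting waves and imposes its own herd immunity threshold on the whole network. Below one third, the wave sizes follow a power law determined by the flows and population sizes.

The decay laws describe the limit $\varepsilon\to0$ followed by $k\to\infty$. We have not determined how many waves occur at a given finite gain. The model is also deterministic, and its exponentially deep troughs would allow extinction in a finite population. Counting waves at finite gain, and treating stochastic reintroduction, asymmetric flows, several hot spots and the discrete-time model, remain open.

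## References

[1] B. Butler, C. Zhang, I. Walter, N. Nair, R. Stern, and P. E. Paré, "The effect of population flow on epidemic spread: Analysis and control," arXiv:2104.07600, 2021.

[2] B. A. Butler, R. Stern, and P. E. Paré, "Analysis and applications of population flows in a networked SEIRS epidemic process," arXiv:2309.11588, 2023.

[3] B. Espinoza, C. Castillo-Chavez, and C. Perrings, "Mobility restrictions for the control of epidemics: When do they work?" arXiv:1908.05261, 2019.

[4] C. Borgs, K. Huang, and G. Zhao, "Travel bans vs. other disease mitigation measures: A mathematical analysis," arXiv:2510.08895, 2025.

[5] D. Gao and C.-P. Dong, "Fast diffusion inhibits disease outbreaks," *Proc. Amer. Math. Soc.*, vol. 148, 2020.

[6] R. Ducasse, "Qualitative properties of spatial epidemiological models," arXiv:2005.06781, 2020.

[7] H. Sakaguchi and Y. Nakao, "Slow decay of infection in the inhomogeneous SIR model," arXiv:2012.13090, 2020.

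[8] H. Jardón-Kojakhmetov, C. Kuehn, A. Pugliese, and M. Sensi, "A geometric analysis of the SIR, SIRS and SIRWS epidemiological models," arXiv:2002.00354, 2020.

[9] P. De Maesschalck and S. Schecter, "The entry–exit function and geometric singular perturbation theory," *J. Differential Equations*, vol. 260, 2016.

[10] O. Diekmann, P.-E. Jabin, S. Mischler, and B. Perthame, "The dynamics of adaptation: An illuminating example and a Hamilton–Jacobi approach," *Theor. Popul. Biol.*, vol. 67, 2005.

[11] W. O. Kermack and A. G. McKendrick, "A contribution to the mathematical theory of epidemics," *Proc. R. Soc. Lond. A*, vol. 115, 1927.

[12] M. Biernacki and J. Krzyż, "On the monotonity of certain functionals in the theory of analytic functions," *Ann. Univ. Mariae Curie-Skłodowska Sect. A*, vol. 9, 1955.
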